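# The price of permutation calibration in conditional independence testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether conditional independence can always be tested at the optimal sample size by permuting treatments within strata. Earlier minimax analyses found no loss for particular classes of alternatives. We show that the general answer is no, already for binary variables, and we determine the worst-case loss in two settings. Suppose that some test, valid under every null distribution, needs $n$ observations. If the stratum probabilities are known, the best permutation test needs order $n^{3/2}$ in the worst case. If they are unknown, the worst case is order $n^{5/3}$ over classes that satisfy overlap and are closed under relabelling the strata. The lower bounds hold for every test statistic and combine Simpson's paradox with the Motzkin polynomial. The upper bounds compare a test's behaviour on the observed distribution with its behaviour on a factorised, counterfactual one.

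## 1 Introduction

We study how many observations are needed to decide whether a treatment is independent of an outcome given a discrete confounder. In a medical study, for example, patients may be grouped by hospital and clinical history, and one asks whether dosage and recovery are associated within these groups. A detailed confounder creates many strata with few patients in each, which makes asymptotic critical values unreliable. The usual remedy is a *local permutation test*: shuffle the treatments inside each stratum and recompute the statistic. This controls the type I error at every sample size.

The cost in power is less well understood. Kim, Balakrishnan and Wasserman [11] set out to give permutation tests the same guarantees as optimal tests with theoretical thresholds. Their programme has succeeded in a series of problems [4, 7, 11], including conditional independence testing against alternatives separated in total variation [12, 13]. Each result concerns a specific class of alternatives. They leave open whether a suitable statistic always makes the local permutation test optimal and, if not, how much can be lost.

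Our starting point is an idea that Bellot, Dhir and Prando [3] use for dosage prediction. They view counterfactual error as an expectation under a product of marginals, bound its gap to the factual error by a measure of dependence, and obtain factorised samples by permuting dosages. We apply this to the rejection probability of a test. Within small strata factorised samples are scarce, and their scarcity sets the price of permuting. We make two contributions.

1. *Lower bounds.* There are classes of $2\times2$ stratified tables that can be tested with $n$ observations, but for which every local permutation test needs $\Omega(n^{3/2})$ when the stratum probabilities are known. With unknown probabilities there are classes that need $\Omega(n^{5/3})$.
2. *Algorithms.* A black-box reduction attains the exponent $3/2$ on arbitrary alphabets. One explicit test attains the exponent $5/3$ simultaneously over all classes with overlap that are closed under relabelling.

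We also show that a polynomial gap occurs for an ordinary class defined by total variation distance.

## 2 Preliminaries

An observation is a triple $(Y,T,Z)$ of outcome, treatment and stratum. The stratum ranges over a finite set of arbitrary size. A distribution $P$ consists of *weights* $\lambda_z=P(Z=z)$ and *tables* $P_z$, the laws of $(Y,T)$ given $Z=z$. We write $Q_z$ for the product of the marginals of $P_z$. We call $P$ *null* if $P_z=Q_z$ whenever $\lambda_z>0$. Note that a point mass is a product table.

For a data set $\mathbf D=(Y_i,T_i,Z_i)_{i\le n}$, let $c_z$ be the number of observations in stratum $z$. Let $G$ be the group of permutations $\pi$ with $Z_{\pi(i)}=Z_i$ for all $i$, and put $\mathbf D^\pi=(Y_i,T_{\pi(i)},Z_i)_{i\le n}$. A test maps a data set to a rejection probability.

**Definition 1** (Tests). *A test $\psi$ is* valid *if $\mathbb E\psi\le1/4$ under i.i.d. sampling from every null distribution. It is a* local permutation test *if, for every $\mathbf D$,*
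$$\frac1{|G|}\sum_{\pi\in G}\psi(\mathbf D^\pi)\le\frac14 .$$

The second notion covers the usual permutation test with any statistic, and its Monte Carlo versions.

**Definition 2** (Sample complexities). *For a class $\mathcal P$ of alternatives, $n_{\rm val}(\mathcal P)$ is the least sample size at which some valid test has power at least $3/4$ at every $P\in\mathcal P$. We define $n_{\rm perm}(\mathcal P)$ in the same way for local permutation tests.*

In both cases the test may depend on $\mathcal P$. Each result below says which of the following assumptions it uses.

**Assumption 1** (Known weights). *All members of $\mathcal P$ have the same weights.*

**Assumption 2** (Anonymous strata). *$\mathcal P$ is closed under permutations of the stratum labels.*

**Assumption 3** (Overlap). *$Y$ and $T$ take finitely many values, and $P_z(y,t)\ge\kappa>0$ for all $P\in\mathcal P$ and all $z,y,t$.*

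Call a law on data sets *invariant* if, given $Z_1,\dots,Z_n$, the data sets $\mathbf D^\pi$ and $\mathbf D$ have the same distribution for each $\pi\in G$.

**Lemma 1** (Averaging). *(i) A local permutation test rejects with probability at most $1/4$ under every invariant law. (ii) Suppose that a procedure selects a subgroup of $G$ using only $Z_1,\dots,Z_n$ and an independent random seed. If, for each seed, it rejects on at most a quarter of every orbit of that subgroup, then it is a local permutation test.*

Part (i) follows by averaging over $G$, and part (ii) by splitting $G$ into cosets. Null samples are invariant, so $n_{\rm val}\le n_{\rm perm}$. The coset argument also shows that a local permutation test may ignore extra observations.

### 2.1 Related work

Canonne, Diakonikolas, Kane and Stewart [5] found the optimal sample complexity of conditional independence testing in total variation for binary $Y$ and $T$. Kim, Neykov, Balakrishnan and Wasserman [12, 13] showed that local permutation tests attain the upper bounds of [5]. These are the closest results to ours. More recently, Chen, Hore and Barber [6] showed that adaptively binned local permutation tests can approach the power of oracle tests in particular models. We know of no earlier polynomial separation between local permutation tests and valid tests, and of no comparison over general classes.

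Several ingredients come from earlier work. Swapping values between similar units to imitate conditional independence appears in [8, 16]. Our statistic in Section 3.2 is a reweighted, split form of the four-observation statistic of [5]. Hiding light strata among heavy ones is a standard lower-bound device [2, 5]. Comparing one test with every label-invariant test follows Acharya et al. [1], who studied two-sample problems.

## 3 Sample complexity of local permutation tests

We state the bounds first and then describe the tests that attain them. Proofs are in the Appendix.

### 3.1 Bounds on the price of permutation

The lower bounds rest on a random table whose dependence can be certified from two observations, although three observations are invariant under permutation. For a symmetric kernel $h$ on pairs of values of $(Y,T)$, write $q_h(p)=\sum_{u,v}h(u,v)p(u)p(v)$.

**Lemma 2** (Hard tables). *There are $\gamma,\kappa\in(0,1)$, a symmetric kernel $h$ with $|h|\le1$, and a finitely supported distribution $\nu$ on $2\times2$ tables with entries at least $\kappa$, such that:*

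1. *$q_h(p)\ge0$ for every product table $p$;*
2. *$\mathbb E_\nu\, q_h(p)=-2\gamma$;*
3. *for $k\le3$, the law $\mathbb E_\nu\, p^{\otimes k}$ is unchanged by permuting the $k$ treatments.*

**Theorem 1** (Lower bounds). *There are absolute constants $c,\kappa>0$ such that the following holds for all large $n$. There are classes $\mathcal U$ and $\mathcal V$, with binary $Y$ and $T$, that satisfy Assumptions 2 and 3 and have $n_{\rm val}\le n$. The class $\mathcal U$ also satisfies Assumption 1, and*
$$n_{\rm perm}(\mathcal U)\ge c\,n^{3/2},\qquad n_{\rm perm}(\mathcal V)\ge c\,n^{5/3}.$$

The next two theorems show that both exponents are exact.

**Theorem 2** (Black-box upper bounds). *Let $Y$ and $T$ take values in arbitrary measurable spaces. There is an absolute constant $C$ such that, under Assumption 1,*
$$n_{\rm perm}(\mathcal P)\le C\,n_{\rm val}(\mathcal P)^{3/2}.$$
*With no assumption on the class, $n_{\rm perm}(\mathcal P)\le C\,n_{\rm val}(\mathcal P)^2$.*

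**Theorem 3** (Upper bounds for unknown weights). *The test (1) below does not depend on $\mathcal P$. Under Assumptions 2 and 3, it has power at least $3/4$ throughout $\mathcal P$ at every sample size*
$$N\ge C_\kappa\,n_{\rm val}(\mathcal P)^{5/3},$$
*where $C_\kappa$ depends only on $\kappa$. Under Assumption 3 alone, $N\ge C_\kappa\,n_{\rm val}(\mathcal P)^{12/7}$ suffices.*

To see where the exponents come from, take $m$ equally likely strata. Two observations first share a stratum at sample size $n\approx\sqrt m$. Among $N$ observations, about $N^4/m^3$ strata contain four, so the first such stratum appears at $N\approx n^{3/2}$. If the weights are unknown, we can add order $(N/n)^2$ null strata of weight $1/N$ without upsetting the test based on pairs. These create noise of order $N/n$ among the quadruples, and the signal $N^4/n^6$ exceeds this noise only when $N\gtrsim n^{5/3}$.

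### 3.2 Algorithms attaining the bounds

**A reduction for known weights.** Let $\phi$ be a valid test on $n$ observations. Put $B=2500n^2$ and process a block of $\lceil2500n^{3/2}\rceil$ observations as follows.

1. Represent the strata by consecutive intervals of $[0,1]$ with lengths $\lambda_z$. Give each observation an independent uniform position in its interval. Cut $[0,1]$ into $B$ equal bins.
2. Among the bins holding at least two observations, choose an ordered list of $n$ uniformly at random. If there are fewer than $n$, the block fails.
3. Pair the first two observations, in sample order, of each chosen bin. The first members form the *factual sample* $F$.
4. Exchange treatments in every pair whose members share a stratum. The first members now form the *counterfactual sample* $F'$.
5. Draw $U$ uniformly from $[0,1]$. The block succeeds if $\phi(F')\le U<\phi(F)$.

We reject when two independent blocks both succeed. The exchange in step 4 interchanges $F$ and $F'$, so a block succeeds in at most one of its two arrangements. By Lemma 1(ii), this is a local permutation test.

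**A single test for unknown weights.** In stratum $z$, put $k_z=\lfloor c_z/4\rfloor$ and form $2k_z$ disjoint pairs in sample order. Give the pair $(i,j)$ the score
$$\xi=e_{(Y_i,T_i)}-e_{(Y_i,T_j)},$$
where the $e_{(y,t)}$ are standard basis vectors. Its mean is $P_z-Q_z$. Let $A_z$ and $A_z'$ be the sums of the first and the last $k_z$ scores. Set $V_z=\langle A_z,A'_z\rangle/k_z$, with $V_z=0$ if $k_z=0$. Reject if
$$\sum_z\omega_zV_z>6\|\omega\|_2\quad\text{for either}\quad \omega_z=\mathbf 1\{k_z\ge1\}\quad\text{or}\quad\omega_z=\sqrt{k_z}.\tag{1}$$

Exchanging the treatments in a pair negates its score, and $\|\xi\|_2^2\le2$. Under independent random exchanges, the $V_z$ are therefore independent and centred, with variance at most $4$. By Chebyshev's inequality, each inequality in (1) holds on at most $1/9$ of any orbit. Lemma 1(ii) applies again.

### 3.3 Contrast with classical exact testing

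For finite alphabets, the outcome and treatment counts within the strata are complete and sufficient under the null. A *similar* test, one that rejects with probability exactly $1/4$ under every null, therefore has conditional level $1/4$ given these counts [14, Section 4.3]. Averaging it over the order of the observations preserves its power and produces a local permutation test. Theorem 1 thus applies to all similar tests. The better tests in that theorem gain power by being conservative under some nulls.

## 4 A worked example

A polynomial gap also appears for a class defined by distance from independence.

**Proposition 1.** *Fix $\varepsilon\in(3/8,1/2]$. Let $\mathcal P_m$ contain all distributions with binary $Y$ and $T$, uniform weights on $m$ strata, and $\sum_z\lambda_z\mathrm{TV}(P_z,Q_z)\ge\varepsilon$. Then*
$$n_{\rm val}(\mathcal P_m)=O_\varepsilon(m^{1/2}),\qquad n_{\rm perm}(\mathcal P_m)\ge m^{2/3}.$$

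The hard alternatives have $T$ uniform on $\{\pm1\}$ and $Y=\sigma_ZT$, with unknown signs $\sigma_z$. The treatment helps in some strata and harms in others. Two patients from one stratum disagree in both variables half of the time, and never in exactly one. No mixture of product tables behaves this way. Yet exchanging their treatments gives a pair that is equally likely under the opposite sign, so permutation cannot use this evidence.

This does not conflict with [12, 13], whose alternatives allow arbitrary weights and are harder for all tests.

## 5 Conclusion

Local permutation tests are not always minimax optimal for conditional independence, whatever statistic is used. The worst-case exponent is exactly $3/2$ with known weights, and exactly $5/3$ with anonymous strata and overlap. We have not determined it for classes outside these two settings. It lies between $5/3$ and $12/7$ under overlap alone, and between $5/3$ and $2$ with no assumption.

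## References

[1] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan and A. T. Suresh. Competitive classification and closeness testing. *COLT*, 2012.

[2] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing that distributions are close. *FOCS*, 2000.

[3] A. Bellot, A. Dhir and G. Prando. Generalization bounds and algorithms for estimating conditional average treatment effect of dosage. arXiv:2205.14692, 2022.

[4] T. B. Berrett, I. Kontoyiannis and R. J. Samworth. Optimal rates for independence testing via U-statistic permutation tests. *Annals of Statistics*, 2021.

[5] C. L. Canonne, I. Diakonikolas, D. M. Kane and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.

[6] D. Chen, R. Hore and R. F. Barber. Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751, 2026.

[7] C. Domingo-Enrich, R. Dwivedi and L. Mackey. Cheap permutation testing. arXiv:2502.07672, 2025.

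[8] G. Doran, K. Muandet, K. Zhang and B. Schölkopf. A permutation-based kernel conditional independence test. *UAI*, 2014.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[10] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 1983.

[11] I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. *Annals of Statistics*, 2022.

[12] I. Kim, M. Neykov, S. Balakrishnan and L. Wasserman. Local permutation tests for conditional independence. *Annals of Statistics*, 2022.

[13] I. Kim, M. Neykov, S. Balakrishnan and L. Wasserman. Conditional independence testing for discrete distributions: beyond $\chi^2$- and $G$-tests. arXiv:2308.05373, 2023.

[14] E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, third edition. Springer, 2005.

[15] T. S. Motzkin. The arithmetic-geometric inequality. In *Inequalities*, Academic Press, 1967.

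[16] R. Sen, A. T. Suresh, K. Shanmugam, A. G. Dimakis and S. Shakkottai. Model-powered conditional independence test. *NeurIPS*, 2017.

# Appendix

- Appendix A constructs the hard tables of Lemma 2.
- Appendix B proves Theorem 1 and Proposition 1.
- Appendix C proves Theorems 2 and 3.

Multinomial counts are negatively associated [10], so increasing functions of different counts have nonpositive covariance. In particular, for any $a_z\in[0,1]$ and any $j$,
$$\operatorname{Var}\sum_za_z\mathbf 1\{c_z\ge j\}\le\mathbb E\sum_za_z\mathbf 1\{c_z\ge j\}.\tag{2}$$

## A Construction of the hard tables

*Proof of Lemma 2.* Write a nonnegative array as $u=(a,b,c,d)=(u_{00},u_{01},u_{10},u_{11})$, with $\det u=ad-bc$. Define
$$f(u)=a^2+bd+cd-bc-2ad.$$
If $\det u=0$, then $a^2\cdot bd\cdot cd=(bc)^3$. The arithmetic-geometric mean inequality then gives $f(u)=a^2+bd+cd-3bc\ge0$. On arrays $(1,x^2,y^2,x^2y^2)$, this is Motzkin's polynomial [15].

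Consider the following four arrays.

| $j$ | $u_j$ | $\det u_j$ | $f(u_j)$ |
|---|---|---|---|
| 0 | $(12,12,12,11)$ | $-12$ | $0$ |
| 1 | $(4,0,0,9)$ | $36$ | $-56$ |
| 2 | $(4,12,0,1)$ | $4$ | $20$ |
| 3 | $(4,0,12,1)$ | $4$ | $20$ |

They form an instance of Simpson's paradox: $u_0=u_1+u_2+u_3$, and pooling reverses the sign of the determinant.

Let $\tau=1/40$ and $\Gamma=\operatorname{diag}(\tau^2,\tau,\tau,1)$, so that $\det(\Gamma u)=\tau^2\det u$. Let $\sigma_j$ be the sum of the entries of $\Gamma u_j$. Give the table $p_j=\Gamma u_j/\sigma_j$ probability proportional to $\sigma_j^3/|\det u_j|$. Then
$$\mathbb E[\det(p)\,p]\ \propto\ \Gamma(u_1+u_2+u_3-u_0)=0.\tag{3}$$

The quadratic form $q(p)=f(\Gamma^{-1}p)$ is nonnegative on product tables. Its mean is a positive multiple of
$$\sum_j\frac{\sigma_jf(u_j)}{|\det u_j|}=-\frac{14}9(9+4\tau^2)+10(1+12\tau+4\tau^2)\le-4+120\tau+40\tau^2<0.$$
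After rescaling, $q=q_h$ for a symmetric kernel with $|h|\le1$.

To obtain overlap, flip $Y$ and $T$ independently with a small probability $\eta>0$. This acts linearly on tables and multiplies determinants by $(1-2\eta)^2$, so (3) persists. All entries become at least $\kappa=\eta^2$. By continuity, the mean of $q_h$ stays negative for small $\eta$. Call the resulting distribution $\nu$ and this mean $-2\gamma$.

Finally, exchanging $t_1$ and $t_2$ changes $\mathbb E_\nu[p_{y_1t_1}p_{y_2t_2}p_{y_3t_3}]$ by either $0$ or $\pm\mathbb E_\nu[\det(p)\,p_{y_3t_3}]$, which vanishes by (3). The same holds for the other transpositions. This proves invariance for $k=3$, and marginalising gives $k<3$. ∎

## B Proofs of the lower bounds

**Lemma 3** (Testing with pairs). *Let $|h|\le1$ and $q_h\ge0$ on product tables, and fix $\beta>0$. Suppose that, uniformly over $P\in\mathcal P_m$ as $m\to\infty$,*
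$$\sum_z\lambda_z^2\le\frac2m,\qquad\sum_z\lambda_z^2q_h(P_z)\le-\frac\beta m,\qquad\sum_z\lambda_z^3=o(m^{-3/2}).$$
*Then $n_{\rm val}(\mathcal P_m)=O_\beta(\sqrt m)$ for large $m$.*

*Proof.* Let $R$ be the number of pairs $i<j$ with $Z_i=Z_j$, and let $U$ be the sum of $h$ over these pairs. Reject if no stratum has three or more observations and $U<-2\sqrt R$.

Under a null, condition on stratum labels with no triple. Then $U$ is a sum of $R$ independent terms in $[-1,1]$ with nonnegative means. Chebyshev's inequality gives validity.

Under $P\in\mathcal P_m$, take $n=\lceil C\sqrt m\rceil$ and $b=\binom n2/m$. A triple has probability at most $n^3\sum\lambda_z^3=o(1)$. Moreover,
$$\mathbb ER\le2b,\qquad\mathbb EU\le-\beta b,\qquad\operatorname{Var}U\le2b+n^3\sum_z\lambda_z^3=2b+o(1).$$
With probability at least $7/8$, both $R\le32b$ and $U\le-\beta b+4\sqrt{2b+1}$. For large $C$, these imply $U<-2\sqrt R$. ∎

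### Proof of Theorem 1

Take $\nu,h,\gamma$ from Lemma 2. Call a list of $m$ tables *admissible* if they lie in the support of $\nu$ and their average value of $q_h$ is at most $-\gamma$. Independent draws from $\nu$ are admissible with probability $1-o(1)$.

We construct two classes with $n_{\rm val}=O(\sqrt m)$, for which $n_{\rm perm}$ is $\Omega(m^{3/4})$ and $\Omega(m^{5/6})$ respectively. Taking $m$ to be a small multiple of $n^2$ then proves the theorem.

**Known weights.** Let $\mathcal U$ have uniform weights on $m$ strata and any admissible list of tables. Lemma 3 applies.

Draw the tables independently from $\nu$ and take $N=\lfloor m^{3/4}\rfloor$ observations. Some count exceeds three with probability at most $\binom N4m^{-3}\le1/24$. Conditionally on the complement, the law of the data is invariant by Lemma 2. By Lemma 1(i), every local permutation test has average power at most $1/4+1/24$. It therefore fails on some member of $\mathcal U$ when $m$ is large.

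**Unknown weights.** For a small constant $\epsilon>0$, put
$$N=\lfloor\epsilon m^{5/6}\rfloor,\qquad K=\lfloor\gamma N^2/(4m)\rfloor .$$
Then $K\to\infty$ and $K/N\to0$. A member of $\mathcal V$ has $K$ *decoy* strata, each with weight $1/N$ and the uniform table. It also has $m$ *signal* strata, which share the remaining weight equally and carry an admissible list of tables. Every placement of the decoys among the $m+K$ labels is allowed.

For large $m$ we have $\sum\lambda_z^2\le2/m$ and $\sum\lambda_z^3\le m^{-2}+(mN)^{-1}$. Also,
$$\sum_z\lambda_z^2q_h(P_z)\le-\frac{\gamma(1-K/N)^2}m+\frac K{N^2}\le-\frac\gamma{2m}.$$
So Lemma 3 applies.

Now place the decoys uniformly at random, draw the signal tables independently from $\nu$, and take $N$ observations. Call the resulting law $\Pi$. Define $\Lambda$ in the same way, except that signal strata with at least four observations use the uniform table. By Lemma 2, $\Lambda$ is invariant. It suffices to show that $\mathrm{TV}(\Pi,\Lambda)\le1/4$, since the average power is then at most $1/2$.

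For $k\in\{4,5\}$, let $t_k$ be the number of strata with count $k$, and let $s_k$ be the number of signal strata among them. We use three facts.

- $\mathbb E(s_4+s_5)\le N^4/m^3$.
- Some signal stratum has count at least six with probability at most $N^6/m^5\le\epsilon^6$.
- With probability $1-o(1)$, both $t_4$ and $t_5$ are at least $K/400$.

For the last fact, the counts of any two decoys converge jointly to independent Poisson variables of mean one. By Chebyshev's inequality, the fraction of decoys with count $k$ tends in probability to $e^{-1}/k!$, which exceeds $1/400$.

Condition on $Z_1,\dots,Z_N$, on $s_4$ and $s_5$, and on the type of every stratum whose count is not 4 or 5. These variables have the same law under $\Pi$ and $\Lambda$. The signal strata of count $k$ then form a uniform $s_k$-subset of the $t_k$ candidates, independently for the two values of $k$. Under $\Lambda$, all values in these candidate strata are uniform.

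Let $\ell_k$ be the density of $\mathbb E_\nu p^{\otimes k}$ with respect to the uniform law, so that $1\le\mathbb E\ell_k^2\le4^k$. Let $I$ and $I'$ be independent uniform $s_k$-subsets of the candidates. The $\chi^2$ divergence of $\Pi$ from $\Lambda$ on these strata satisfies
$$1+\chi^2=\mathbb E\,(\mathbb E\ell_k^2)^{|I\cap I'|}\le(1+4^ks_k/t_k)^{s_k}\le\exp(4^ks_k^2/t_k).$$
The first inequality holds because sampling without replacement gives smaller expectations of convex functions of the sum than sampling with replacement [9, Theorem 4].

Since $\min\{1,\tfrac12\sqrt{e^x-1}\}\le\sqrt x$, the corresponding total variation distance is at most $2^ks_k/\sqrt{t_k}$. All other strata have identical conditional laws unless a signal count reaches six. Hence
$$\mathrm{TV}(\Pi,\Lambda)\le\epsilon^6+o(1)+\frac{640N^4}{m^3\sqrt K}=\epsilon^6+\frac{1280\,\epsilon^3}{\sqrt\gamma}+o(1).$$
This is below $1/4$ for small $\epsilon$ and large $m$. ∎

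### Proof of Proposition 1

Code $Y$ and $T$ by $\pm1$. For one table, let $y,t,\rho$ be the means of $Y,T,YT$. Put $v=(y^2+t^2)/2$ and $d=|\rho-yt|=2\,\mathrm{TV}(P_z,Q_z)$.

The kernel $(YY'+TT')/2-YY'TT'$ is bounded by $2$ in absolute value and has mean $v-\rho^2$. On product tables this mean is nonnegative, because $\rho^2\le|yt|\le v$.

For any table, Cauchy–Schwarz gives $d\le\sqrt{(1-y^2)(1-t^2)}\le1-v$. Thus $|\rho|\ge d-v\ge2d-1$. Using $\rho^2\ge|\rho|-1/4$, we obtain $v-\rho^2\le9/4-3d$. The average over strata is at most $9/4-6\varepsilon<0$, so Lemma 3 applies to half of this kernel.

For the lower bound, let $T$ be uniform and $Y=\sigma_ZT$ with independent uniform signs. Each table is at distance $1/2$ from the product of its marginals, and its determinant has mean zero. The data are therefore invariant given that no count exceeds two. With $N\le m^{2/3}$ observations, that event fails with probability at most $\binom N3m^{-2}\le1/6$. The average power is at most $1/4+1/6<3/4$. ∎

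## C Proofs of the upper bounds

### Proof of Theorem 2

Take a majority vote over 33 independent runs of an optimal valid test. By Hoeffding's inequality, this gives a test $\phi$ on $n=33\,n_{\rm val}(\mathcal P)$ observations whose error is at most $1/50$ under every null and every $P\in\mathcal P$. It suffices to make each block succeed with probability at least $7/8$.

**Known weights.** Let $N=\lceil2500n^{3/2}\rceil\le B$. The expected number of bins holding at least two observations is at least
$$B\binom N2B^{-2}(1-1/B)^{N-2}\ge\frac{N^2}{4eB}\ge200n.$$
By (2) and Chebyshev's inequality, step 2 fails with probability at most $1/50$.

Given that it does not fail, symmetry makes the chosen bins a uniform list of $n$ distinct bins. Given all bin assignments, the observations are independent draws from their bins. Replacing the list by $n$ independent uniform bins, with two fresh draws from each, changes the law of $(F,F')$ by at most $n^2/(2B)$ in total variation.

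After this replacement, $F\sim P^{\otimes n}$ and $F'\sim\widetilde P^{\otimes n}$, where $\widetilde P$ has weights $\lambda$ and tables
$$\widetilde P_z=(1-\theta_z)Q_z+\theta_zP_z.$$
Here $\theta_z$ is the probability that the partner of an observation from $z$ lies in another stratum. At most two bins straddle the ends of an interval, so $\lambda_z\theta_z\le2/B$.

We compare $\widetilde P$ with a random null having the same weights. Independently for each $z$, it uses $Q_z$ with probability $1-\theta_z$, and otherwise a point mass at a draw from $P_z$. One observation from $z$ has the same law in both models. For $k\ge2$ observations, both laws dominate $(1-\theta_z)^kQ_z^{\otimes k}$, so their distance is at most $k\theta_z$. The distance between the two laws on $n$ observations is therefore at most
$$\sum_z\theta_z\,\mathbb E[c_z(c_z-1)]\le n^2\sum_z\theta_z\lambda_z^2\le2n^2/B.$$

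Under the random null, $\mathbb E\phi\le1/50$. Step 5 fails with probability at most $\mathbb E[1-\phi(F)]+\mathbb E\phi(F')$. In total, a block fails with probability at most $3/50+3n^2/B<1/8$.

**Arbitrary classes.** Use blocks of size $N=400n^2$. Let $F$ be the first $n$ observations. Suppose that stratum $z$ has $a_z$ observations in $F$ and $b_z$ outside it. If $a_z\le b_z$, match each of the former to a distinct one of the latter and exchange their treatments. Otherwise leave the stratum unchanged. This defines $F'$. Step 5 and the rejection rule stay the same.

Given the stratum labels outside $F$, form a random null with the weights of $P$. It uses $Q_z$ if $b_z\ge1$, and a point mass at a draw from $P_z$ otherwise. Given all labels, $F'$ has the same conditional law as a sample from this null, unless some stratum has $a_z\ge2$ and $a_z>b_z$.

Given the total counts, a stratum of size $s\ge2$ has this property with probability at most
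$$\binom sj(n/N)^j\le(4n/N)^j\le16n^2/N^2,\qquad j=\lfloor s/2\rfloor+1 .$$
There are at most $N/2$ such strata, so the exceptional event has probability at most $8n^2/N=1/50$. A block fails with probability at most $3/50<1/8$. ∎

### Proof of Theorem 3

Constants $c,C$ may change from line to line and depend only on $\kappa$. Let $n=\max\{2,n_{\rm val}(\mathcal P)\}$, and let $\phi$ be a valid test on $n$ observations with power at least $3/4$ on $\mathcal P$. We may assume $N\ge400n^{3/2}$.

Suppose that (1) has power below $3/4$ at some $P\in\mathcal P$. We will construct a mixture of nulls that $\phi$ cannot distinguish from $P$.

Put $\delta_z=\|P_z-Q_z\|_2$. The entries of $P_z-Q_z$ are covariances of indicators, so they are at most $1/4$ in absolute value, and their absolute values sum to at most $2$. Hence $\delta_z\le1$. Call $z$ *heavy* if $N\lambda_z\ge400$ and *light* otherwise. Define
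$$H=\sum_{\rm heavy}\lambda_z^{3/2}\delta_z^2,\qquad L=\sum_{\rm light}\lambda_z^4\delta_z^2,\qquad r=\sum_{\lambda_z\le1/n}(n\lambda_z)^2 .$$
Let $w$ be the expected number of strata with at least four of the $N$ observations. At most $n$ weights exceed $1/n$, and $\Pr(c_z\ge4)\le(N\lambda_z)^2$. Therefore
$$w\le\min\{N,\ n+(N/n)^2r\}.\tag{4}$$

**Step 1: low power bounds the dependence.** We claim that
$$H\le C/N,\qquad L\le CN^{-4}\sqrt{1+w}.\tag{5}$$

Condition on the stratum labels. Let $\Delta=P_z-Q_z$, and let $\Sigma$ be the covariance matrix of a score in stratum $z$, so that $\operatorname{tr}\Sigma\le2$. For $k_z\ge1$,
$$\mathbb EV_z=k_z\delta_z^2,\qquad\operatorname{Var}V_z=\operatorname{tr}(\Sigma^2)+2k_z\Delta^\top\Sigma\Delta\le4+4k_z\delta_z^2 .$$
So $\sum\omega_zV_z$ has mean $\mu=\sum\omega_zk_z\delta_z^2$ and variance at most $4\|\omega\|_2^2+4\|\omega\|_2\,\mu$. If $\mu>400\|\omega\|_2$, Chebyshev's inequality gives conditional rejection probability at least $0.95$.

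First take $\omega_z=\sqrt{k_z}$, for which $\|\omega\|_2\le\sqrt N$. A heavy stratum has $c_z\ge N\lambda_z/2$, and hence $k_z\ge N\lambda_z/16$, with probability at least $0.99$. By Markov's inequality, with probability at least $0.98$ the exceptional strata carry at most half of $H$. In that case $\mu\ge N^{3/2}H/128$. A large value of $NH$ would thus give power above $0.9$, which proves the first bound.

Next take $\omega_z=\mathbf 1\{k_z\ge1\}$. Then $\mu\ge\mu':=\sum_{\rm light}\delta_z^2\mathbf 1\{c_z\ge4\}$. A light stratum has $\Pr(c_z=4)\ge c(N\lambda_z)^4$, so $\mathbb E\mu'\ge cN^4L$. By (2), $\operatorname{Var}\mu'\le\mathbb E\mu'$. Also, $\|\omega\|_2^2\le50(1+w)$ with probability at least $0.98$. A large value of $N^4L/\sqrt{1+w}$ would again give power above $0.9$. This proves (5).

**Step 2: a counterfactual null.** We keep the weights and define independent random product tables. If $\lambda_z>1/n$, use $Q_z$. Every such stratum is heavy.

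If $\lambda_z\le1/n$, put $\theta_z=\min\{1-\kappa,\delta_z/\kappa\}$. Overlap gives both $\kappa Q_z\le P_z$ and $Q_z\le(1+\delta_z/\kappa)P_z$ entrywise. Hence $(1-\theta_z)Q_z\le P_z$, and we can write
$$P_z=(1-\theta_z)Q_z+\theta_zP_z^*$$
for some table $P_z^*$. Use $Q_z$ with probability $1-\theta_z$, and otherwise a point mass at a draw from $P_z^*$.

Let $M_{z,k}$ be the law of $k$ observations from this random table. Since $Q_z\ge\kappa^2$ and a table has at most $1/\kappa$ entries,
$$M_{z,1}=P_z,\qquad M_{z,2}\ge\kappa^5\ \text{entrywise},\qquad\mathrm{TV}(M_{z,k},P_z^{\otimes k})\le Ck\delta_z .\tag{6}$$

From now on all samples have size $n$. Let $\Pi_0=P^{\otimes n}$. Let $\Pi_1$ be the law obtained by replacing the light tables, and $\Pi_2$ the law obtained by replacing all tables. Since $\Pi_2$ is a mixture of null samples,
$$\mathbb E_{\Pi_0}\phi-\mathbb E_{\Pi_2}\phi\ge1/2.\tag{7}$$

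**Step 3: heavy strata.** Given the labels, the strata are independent, so $\mathrm{KL}(\Pi_2\|\Pi_1)$ is a sum over heavy strata. We bound each term using $\mathrm{KL}\le\chi^2$.

If $\lambda_z>1/n$, the contribution is $n\lambda_z\mathrm{KL}(Q_z\|P_z)\le n\lambda_z\delta_z^2/\kappa$.

If $\lambda_z\le1/n$, then (6) and $P_z^{\otimes k}\ge\kappa^k$ give $\mathrm{KL}(M_{z,k}\|P_z^{\otimes k})\le C^k\delta_z^2$, and this divergence vanishes for $k\le1$. The contribution is at most
$$\delta_z^2\sum_{k\ge2}\frac{(Cn\lambda_z)^k}{k!}\le e^C(n\lambda_z)^2\delta_z^2 .$$

In both cases the contribution is at most $C(n\lambda_z)^{3/2}\delta_z^2$. Pinsker's inequality and (5) yield
$$\mathrm{TV}(\Pi_1,\Pi_2)\le C\sqrt{n^{3/2}H}\le C\sqrt{n^{3/2}/N}.\tag{8}$$

**Step 4: light strata in general.** Put $S=\sum_{\rm light}(n\lambda_z)^2\delta_z$. Since $\delta_z\le1$, Hölder's inequality gives
$$S\le n^2\sum_{\rm light}(\lambda_z^4\delta_z^2)^{1/3}\lambda_z^{2/3}\le n^2L^{1/3}.\tag{9}$$
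By (6) and $\mathbb E[c_z\mathbf 1\{c_z\ge2\}]\le(n\lambda_z)^2$, we have $\mathrm{TV}(\Pi_0,\Pi_1)\le CS$. Using $w\le N$ in (5), this is at most $Cn^2N^{-7/6}$. Together with (8), it contradicts (7) once $N\ge C_\kappa n^{12/7}$. This proves the second assertion of the theorem.

**Step 5: light strata under Assumption 2.** Average $\phi$ over relabellings of the strata and reorderings of the observations. This preserves validity and power on $\mathcal P$, so (7) still holds.

Condition on the stratum labels. Let $J$ be the set of strata with count exactly two, and let $R=|J|$. Each stratum in $J$ shows a *pattern*, an ordered pair of values of $(Y,T)$. The averaged test depends on these patterns only through their histogram.

Some light stratum has count at least three with probability at most $n^3(400/N)^2$. Outside this event, (6) shows that $\Pi_0$ and $\Pi_1$ differ only on $J$. We replace the light strata of $J$ one at a time.

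Fix two distinct patterns $u$ and $v$. At every stage, each of the other $R-1$ strata gives both of them probability at least $\kappa^5$. We may therefore generate each such stratum by tossing, with probability $2\kappa^5$, a fair coin between $u$ and $v$. Given that $j$ coins are tossed, adding $u$ rather than $v$ to their histogram changes its law by
$$\mathrm{TV}\big(\mathrm{Bin}(j,\tfrac12),\,1+\mathrm{Bin}(j,\tfrac12)\big)=2^{-j}\binom j{\lfloor j/2\rfloor}\le(j+1)^{-1/2}.$$
Here $j\sim\mathrm{Bin}(R-1,2\kappa^5)$, so $\mathbb E(j+1)^{-1}\le(2\kappa^5R)^{-1}$. By (6), the old and new patterns of stratum $z$ can be coupled to differ with probability at most $C\delta_z$. Replacing that stratum thus changes the law of the histogram by at most $C\delta_z/\sqrt R$.

It remains to bound $R$ from below. The number of strata in $J$ with $\lambda_z\le1/n$ has mean at least $r/(4e)$. It is a difference of two sums of the form (2), each with mean at most $r/2$, so its variance is at most $2r$. Hence $\max\{R,1\}\ge c(1+r)$ with probability at least $0.99$. This follows from Chebyshev's inequality when $r$ is large, and is trivial when $r$ is bounded.

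Since $\Pr(z\in J)\le(n\lambda_z)^2$, summing over the replacements gives
$$|\mathbb E_{\Pi_0}\phi-\mathbb E_{\Pi_1}\phi|\le0.01+\frac{Cn^3}{N^2}+\frac{CS}{\sqrt{1+r}}.$$

As $N\ge n^{3/2}$, (4) gives $1+w\le2(N/n)^2(1+r)$. Then (5) and (9) give
$$S\le C\,\frac{n^{5/3}}N\,(1+r)^{1/6}.$$
Combining these bounds with (7) and (8), we obtain
$$\frac12\le0.01+C\left(\frac{n^3}{N^2}+\frac{n^{5/3}}N+\sqrt{\frac{n^{3/2}}N}\right).$$
This is false once $N\ge C_\kappa n^{5/3}$ with $C_\kappa$ large enough. ∎
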